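# How Much Adaptivity Is Needed to Exceed the Order 3/2 for a Parabolic Control Problem with Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Neumann boundary control of the 1-d heat equation with final time observation, a fixed positive control cost and box constraints. Only the control is discretized. Piecewise linear controls on a graded grid with $n$ nodes are known to converge like $n^{-3/2}$ in nondegenerate cases. We determine what is gained if, after the desired state is known, the grid may be selected from $N$ candidates and $m$ free nodes may be inserted. In the worst case over a sufficiently large ball of desired states in $H^2(0,1)$, the $L^2$-error is at least $c_\eta n^{-3/2}e^{-(1+\eta)\Gamma}$ for every $\eta>0$, where
$$(\Gamma-M)^2(\Gamma+2M)=\tfrac{45\pi^2}{4}\ln N,\qquad \Gamma\ge M=\tfrac{\pi}{2}\sqrt{5m}.$$
This holds for arbitrary $n$-dimensional control spaces. Piecewise linear controls on suitable grids attain the bound with $1-\eta$ in place of $1+\eta$, up to an additive term of order $n^{-2}$. If $m=o(\ln^2n)$ and $\ln N=o(\ln^3n)$, a single desired state excludes every order above $3/2$, even along subsequences.

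**Keywords:** *Boundary control, heat equation, control constraints, lower error bounds, free nodes, nonlinear Kolmogorov widths.*

**MSC 2020:** Primary 49M25, secondary 49N10, 41A46

## 1. Introduction

This paper studies the limits of control discretization for the problem
$$(\mathrm P):\quad \min J(u)=\tfrac12\|y(T,\cdot)-y_d\|_Y^2+\tfrac\nu2\|u\|_U^2,\qquad u\in C=\{u\in U:\ a\le u\le b\},$$
where $y$ solves
$$y_t=y_{xx}\ \text{ in }(0,T)\times(0,1),\qquad y(0,\cdot)=y^o,\qquad y_x(t,0)=0,\qquad y_x(t,1)=u(t).$$
Here $U=L^2(0,T)$ and $Y=L^2(0,1)$. The data $T,\nu>0$, $a<b$ and $y^o\in Y$ are fixed. The state equation is solved exactly throughout.

A grid $\sigma$ is a finite subset of $[0,T]$ containing $0$ and $T$. Let $U^1_\sigma$ be the space of continuous piecewise linear functions on $\sigma$. For $r\ge2$, let $U_\sigma^r$ be the space of possibly discontinuous piecewise polynomials of degree at most $r$. We write $\bar u$ for the solution of (P), $\bar p$ for its adjoint state, and $u_\sigma$ for the minimizer of $J$ on $C\cap U^r_\sigma$.

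For $r=1$ and $y_d\in H^2(0,1)$, Rösch [12] proved
$$\|\bar u-u_\sigma\|_U\le c\,n^{-3/2}\tag{1.1}$$
on the grid $t_i=T-T(1-i/n)^4$, provided that $-\bar p(T,1)/\nu\notin\{a,b\}$. A uniform grid suffices if this value lies outside $[a,b]$. The order is limited by the kinks of $\bar u$, and the computations in [12, Example 5.3] show a marked drop of the error when a node happens to lie near a kink. This suggests that a fortunate choice of $n$, a tuned grading or a few movable nodes might raise the order. We determine how much freedom of this kind is needed.

For a subspace $V\subset U$, let $V[m]$ be the set of functions $v$ with the following property: $[0,T]$ can be cut at $m$ or fewer points so that, on each piece, $v$ agrees with some element of $V$. A set
$$\mathcal A=V_1[m]\cup\dots\cup V_N[m],\qquad \dim V_i\le n,$$
is said to be of *type* $(n,m,N)$. If $\sigma'$ arises from $\sigma$ by inserting $m$ nodes, then $U^r_{\sigma'}\subset U^r_\sigma[m]$. Thus the definition covers a choice among $N$ grids followed by the insertion of $m$ nodes. It also covers spectral and reduced bases.

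Put $\Phi(L,M)=(L-M)_+^2(L+2M)$ and define $\Gamma=\Gamma(m,N)$ by
$$\Phi(\Gamma,M)=\frac{45\pi^2}{4}\ln N,\qquad \Gamma\ge M:=\frac\pi2\sqrt{5m}.\tag{1.2}$$
We show that the best possible gain over (1.1), in the worst case over a sufficiently large $H^2$-ball, is the factor $e^{-(1+o(1))\Gamma}$, until the interpolation error $n^{-r-1}$ is reached. In particular, the threshold for the worst-case order 2 is $m\sim\ln^2n/(5\pi^2)$ if $N=1$, and $\ln N\sim\ln^3n/(90\pi^2)$ if $m=0$. The cause is a large number of kinks near $t=T$. Kinks that lie closer together are necessarily weaker, and (1.2) expresses the extremal balance between their number and their strength.

Upper bounds of order $3/2$ for other problems are given by Rösch [13] and by Casas and Mateos [2]. Higher orders are reached by pointwise projection of an adjoint state; see Hinze [6], Meyer and Rösch [8], and von Daniels, Hinze and Vierling [4]. In our terminology these methods use free nodes without limiting their number. Tröltzsch and Wachsmuth [16] show for a closely related problem that switching points can accumulate only at $T$.

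The case $m=0$ leads to the nonlinear Kolmogorov widths of Temlyakov [15]. Bonito et al. [1] estimate such widths from above for parametric elliptic equations, and Petrova and Wojtaszczyk [11] compare them with entropy numbers. For a single linear space, it is well known that a moving singularity forces slow convergence; see Ohlberger and Rave [10] for jumps, Siegel and Xu [14] for kinks, and Kleikamp, Lazar and Muñoz [7] for control problems with moving targets. So the exponent $3/2$ for $m=0$, $N=1$ is expected. Our contribution is the sharp dependence on $m$ and $N$. We use Blaschke products with clustered zeros, an idea from rational approximation due to Newman [9] and Ganelius [5]. The value of $M$ corresponds to Ganelius' exponent $\pi\sqrt{\beta m}$ for the weight $s^\beta$ with $\beta=5/4$.

Section 2 recalls the optimality system and states the theorems. In Section 3 we bound the strength of the kinks and construct controls for which this bound is nearly attained. The theorems are proved in Section 4 and illustrated in Section 5.

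## 2. Optimality conditions

From now on, controls and grids are written in the reversed time $s=T-t$. Let $\varphi_0=1$, $\varphi_k(x)=\sqrt2\cos k\pi(1-x)$ and $\lambda_k=k^2\pi^2$. Then $y(T,\cdot)=y^T+Su$, where $y^T$ is smooth and independent of $u$, and
$$(Su,\varphi_k)_Y=\varphi_k(1)\int_0^Te^{-\lambda_ks}u(s)\,ds.$$
The adjoint operator is
$$(S^*g)(s)=\sum_{k\ge0}\varphi_k(1)(g,\varphi_k)_Y\,e^{-\lambda_ks}=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-x^2/(4s)}\tilde g(x)\,dx,\tag{2.1}$$
where $\tilde g$ is the even 2-periodic extension of $x\mapsto g(1-x)$. This function is holomorphic for $\operatorname{Re}s>0$. Let $\Pi$ be the pointwise projection onto $[a,b]$. The following facts are standard; compare [12, Sections 2 and 3].

**Lemma 2.1.** *A control $\bar u$ solves* (P) *if and only if*
$$\bar u=\Pi(q),\qquad q=S^*\bar g,\qquad \bar g=(y_d-y^T-S\bar u)/\nu.$$
*The map $y_d\mapsto\bar u$ is Lipschitz continuous from $Y$ to $U$. For $v\in C$,*
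$$J(v)-J(\bar u)=\nu(\bar u-q,v-\bar u)_U+\tfrac12\|S(v-\bar u)\|_Y^2+\tfrac\nu2\|v-\bar u\|_U^2,\tag{2.2}$$
*and the first term on the right is nonnegative.*

In the notation of [12], $q(s)=-\bar p(T-s,1)/\nu$. We call $s\in(0,T]$ a *junction point* if $q(s)\in\{a,b\}$. The lemma also shows that, for every $g\in Y$,
$$u=\Pi(S^*g)\quad\text{is optimal for}\quad y_d=y^T+Su+\nu g.\tag{2.3}$$

**Assumption (A):** The desired states range over $Y_R=\{y_d:\|y_d\|_{H^2(0,1)}\le R\}$, where $R>R_0:=\|y^T+Sa+\nu a\|_{H^2(0,1)}$.

The number $R_0$ is finite by Lemma 3.1 below, and it vanishes if $a=0$ and $y^o=0$. The lower bounds need some condition on $R$, because the constraints may never be active on a small ball. The upper bound does not use $R>R_0$.

Generic constants $c>0$ may depend on $T,\nu,a,b,y^o,R$ and on fixed auxiliary parameters. They never depend on $n,m,N$ or $y_d$. Distances are taken in $U$.

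**Theorem 2.1.** *Let* (A) *hold and let $\eta>0$. There is $c>0$ such that, for all $n,N\ge1$, $m\ge0$ and every set $\mathcal A$ of type $(n,m,N)$, some $y_d\in Y_R$ satisfies*
$$\operatorname{dist}(\bar u,\mathcal A)\ge c\,n^{-3/2}e^{-(1+\eta)\Gamma(m,N)}.$$
*This desired state can be chosen with $-\bar p(T,1)/\nu<a$.*

The last assertion means that the hypotheses of both theorems of [12] hold for this desired state.

**Theorem 2.2.** *Let* (A) *hold, $0<\eta<1$ and $r\ge1$. There is $c>0$ with the following property. For all $n\ge2$, $N\ge1$ and $m\ge0$ there is a family of at most $N$ grids, each with at most $n$ nodes, such that for every $y_d\in Y_R$ one of them can be enlarged by at most $m$ nodes to a grid $\sigma$ with*
$$\|\bar u-u_\sigma\|_U+\big(J(u_\sigma)-J(\bar u)\big)^{1/2}\le c\big(n^{-3/2}e^{-(1-\eta)\Gamma(m,N)}+n^{-r-1}\big).$$

For $m=0$, a suitable grid is therefore found by comparing the discrete optimal values. We make no claim about the cost of this search.

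The desired state in Theorem 2.1 depends on $\mathcal A$. With a less precise constant in the exponent, one desired state serves for a whole sequence.

**Theorem 2.3.** *Let* (A) *hold. There is $c>0$ such that, for every sequence of sets $\mathcal A_n$ of type $(n,m_n,N_n)$, a single $y_d\in Y_R$ satisfies*
$$\operatorname{dist}(\bar u,\mathcal A_n)\ge n^{-3/2}\exp\Big(-c\big(1+\sqrt{m_n}+(\ln(nN_n))^{1/3}\big)\Big)\qquad\text{for all }n\ge1.$$

## 3. Auxiliary results

We use the logarithmic time $\xi=\ln(T/s)$ and the notation
$$\beta=\frac54,\qquad\gamma(\xi)=\ln\coth\frac{|\xi|}2,\qquad G=\int_{\mathbb R}\gamma=\frac{\pi^2}2.$$
The function $\gamma$ is decreasing and convex on $(0,\infty)$. Definition (1.2) now reads
$$M^2=2\beta Gm,\qquad\Phi(\Gamma,M)=18\beta G\ln N.\tag{3.1}$$
For $0<\vartheta<1$, let $\Sigma=\{z\ne0:|\arg z|<\vartheta\pi/2\}$.

**Lemma 3.1.** (a) *If $|u(s)|\le1$ and $|u(s)-u(0)|\le\sqrt s$ on $[0,T]$, then $\|Su\|_{H^2}\le c$.*

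(b) *If $\|g\|_{H^2}\le1$, then $f=S^*g$ is continuous on $\overline\Sigma$, and*
$$|f(z)|\le c,\qquad|f'(z)+g'(1)(\pi z)^{-1/2}|\le c|z|^{-1/4}\qquad(z\in\Sigma).\tag{3.2}$$

(c) *For $y_d\in Y_R$ we have $\|\bar g\|_{H^2}\le c$ and*
$$|q^{(i)}(s)|\le c_i\,s^{1/2-i}\qquad(0<s\le3T,\ i\ge1).\tag{3.3}$$

**Proof.** Integration by parts gives
$$\lambda_k(g,\varphi_k)=g'(1)\varphi_k(1)-g'(0)\varphi_k(0)-(g'',\varphi_k).\tag{3.4}$$

(a) For $k\ge1$ we have $(Su,\varphi_k)=u(0)\varphi_k(1)/\lambda_k+O(k^{-3})$. By (3.4), the function $Su-u(0)x^2/2$ has coefficients $O(k^{-3})$. Hence it is bounded in $H^2$.

(b) By (3.4), $(g,\varphi_k)=O(k^{-2})$. This gives continuity and the first bound. Moreover, (3.4) and Poisson's summation formula yield
$$f'(z)=-\frac{g'(1)}{\sqrt{\pi z}}\sum_{l\in\mathbb Z}e^{-l^2/z}+\frac{g'(0)}{\sqrt{\pi z}}\sum_{l\in\mathbb Z}e^{-(l+1/2)^2/z}+(S^*g'')(z).$$
Let $z\in\Sigma$ and $|z|\le1$. The last term is $O(|z|^{-1/4})$ by the Cauchy–Schwarz inequality in the series (2.1). The other two terms equal $-g'(1)(\pi z)^{-1/2}+O(1)$. For $|z|\ge1$ the claim holds because $f'$ decays exponentially in $\Sigma$.

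(c) Since $\bar u$ is bounded, $(\bar g,\varphi_k)=O(k^{-2})$. As in [12, Lemma 3.2], we obtain
$$|\bar u(s)-\bar u(0)|\le|q(s)-q(0)|\le c\sum_{k\ge1}k^{-2}\min\{1,\lambda_ks\}\le c\sqrt s.$$
Now (a) bounds $\bar g$ in $H^2$, and (3.3) follows from (b) and Cauchy's estimates. ∎

The next lemma assigns a weight $e^{-\ell_j}$ to each junction point and limits the number of large weights. For $\tau\ge0$ we need the nondecreasing function
$$\psi(D)=\max_{0\le t\le\tau}t(D-t)=\frac{D_+^2-(D-2\tau)_+^2}4,\qquad\int_0^\infty\psi(L-\beta\xi)\,d\xi=\frac{L^3-(L-2\tau)_+^3}{12\beta}.\tag{3.5}$$

**Lemma 3.2.** *For $0<\vartheta<1$ there are $\delta\in(0,1)$ and $c>0$ with the following property. Let $y_d\in Y_R$, and let $s_j=Te^{-\xi_j}$ be finitely many distinct junction points. Then there are numbers $\ell_j\ge\xi_j$ such that*
$$|q(Te^{-\xi})-q(s_j)|\le c\,|\xi-\xi_j|\,e^{\xi_j/2-\ell_j}\qquad\text{for }|\xi-\xi_j|\le\delta,\tag{3.6}$$
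*and, for all $L\ge1$ and $\tau\ge0$,*
$$\sum_j\min\{\tau,(L-\ell_j)_+\}\le\frac{L^3-(L-2\tau)_+^3}{12\beta G\vartheta^2}+c\tau L,\tag{3.7}$$
$$\#\{j:\ell_j<L\}\le\frac{L^2}{2\beta G\vartheta^2}+cL.\tag{3.8}$$

**Proof.** The map $z\mapsto z^{1/\vartheta}$ sends $\Sigma$ onto the right half-plane. Dividing by Blaschke factors there, we see that a bounded holomorphic function $F$ on $\Sigma$ which vanishes at distinct points $Te^{-\xi_i}$ satisfies
$$|F(Te^{-\xi})|\le\sup_\Sigma|F|\cdot\prod_i\tanh\frac{|\xi-\xi_i|}{2\vartheta}.\tag{3.9}$$

*Step 1: exceptional points.* By symmetry we may assume $|q(0)-b|\ge(b-a)/2$. By (3.3), $|q-b|\ge(b-a)/4$ on an interval $[0,\hat s]$, where $\hat s\in(0,T)$ is independent of $y_d$. Applying (3.9) to $q-b$ at $\hat s$ shows that $q=b$ has at most $c$ solutions in $(0,T]$.

Call $s_j$ exceptional if $q(s_j)=b$, or if it is the smallest of the given points with $q(s_j)=a$. For these points put $\ell_j=\xi_j$. Then (3.6) follows from (3.3), and their contribution to (3.7) is at most $c\tau$. In Steps 2 and 3, indices run over the remaining points, if there are any.

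*Step 2: proof of (3.6).* Let $s_*$ be the smallest remaining point. By Rolle's theorem, $q'$ vanishes somewhere in $(0,s_*)$. Hence (3.2) gives $|\bar g'(1)|\le cs_*^{1/4}$. Integrating (3.2) and using $q(s_*)=a$, we find
$$|q(z)-a|\le c|z+s_*|^{3/4}\qquad(z\in\Sigma).$$
Put $\gamma_\delta(\xi)=\gamma((|\xi|+\delta)/\vartheta)$ and fix $\delta$ so small that $\int_{\mathbb R}\gamma_\delta>\vartheta^2G$. Define
$$Q_j=\sum_i\gamma_\delta(\xi_i-\xi_j),\qquad\ell_j=\beta\xi_j+Q_j,$$
where the sum includes $i=j$. Apply (3.9) to $(q(z)-a)(z+s_*)^{-3/4}$. For $|\xi-\xi_j|\le\delta$, the $j$-th factor is at most $c|\xi-\xi_j|$, and the $i$-th factor is at most $e^{-\gamma_\delta(\xi_i-\xi_j)}$. Thus
$$|q(Te^{-\xi})-a|\le c|\xi-\xi_j|\,e^{-3\xi_j/4-Q_j+\gamma_\delta(0)},$$
which is (3.6).

*Step 3: proof of (3.7) and (3.8).* For $X\ge0$ let $W(X)=\sum_{\xi_j\le X}1/Q_j$. Since $2/(Q_iQ_j)\le Q_i^{-2}+Q_j^{-2}$,
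$$\sum_{\xi_i,\xi_j\le X}\frac{\gamma_\delta(\xi_i-\xi_j)}{Q_iQ_j}\le W(X).\tag{3.10}$$
For $h>0$, the Cauchy–Schwarz inequality gives
$$\sum_{\xi_i,\xi_j\le X}\frac{(h-|\xi_i-\xi_j|)_+}{Q_iQ_j}=\int_{-h}^X\Big(\sum_{\xi_j\le X}\frac{\mathbf 1_{[t,t+h]}(\xi_j)}{Q_j}\Big)^2dt\ge\frac{h^2W(X)^2}{X+h}.$$
We have $\gamma_\delta(\xi)=\int_0^\infty(h-|\xi|)_+\gamma_\delta''(h)\,dh$ with $\gamma_\delta''>0$, and $\int_0^\infty h^2\gamma_\delta''=\int_{\mathbb R}\gamma_\delta$. Fix $h_0$ with $\int_0^{h_0}h^2\gamma_\delta''\ge\vartheta^2G$. The left side of (3.10) is then at least $\vartheta^2GW(X)^2/(X+h_0)$. Therefore
$$W(X)\le\frac{X+h_0}{\vartheta^2G}.$$

If $t=\min\{\tau,(L-\ell_j)_+\}$ is positive, then $Q_j\le L-\beta\xi_j-t$, and so $t\le\psi(L-\beta\xi_j)/Q_j$. With $\Psi(X)=\psi(L-\beta X)$, the sum in (3.7) is thus at most
$$\sum_j\frac{\Psi(\xi_j)}{Q_j}=-\int_0^\infty\Psi'(X)W(X)\,dX\le\frac1{\vartheta^2G}\Big(h_0\psi(L)+\int_0^\infty\Psi\Big).$$
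Now (3.5) and $\psi(L)\le\tau L$ give (3.7). Dividing by $\tau$ and letting $\tau\downarrow0$ gives (3.8). ∎

We turn to the tools for the lower bounds. First we show that a given space approximates a kink well only for few positions of the kink. The dimension argument is the usual one for Kolmogorov widths; compare [10].

**Lemma 3.3.** *Let $Z\subset I$ be concentric closed intervals of lengths $2d$ and $4d$. Let $V\subset L^2(I)$ have dimension at most $n$, and let $w,\varrho>0$. There is a measurable set $E\subset Z$ with $|E|\le cn(\varrho/w)^{2/3}$ such that*
$$\|a+f_+-v\|_{L^2(I)}\ge\varrho\qquad\text{for all }v\in V$$
*whenever $\zeta\in Z\setminus E$ and $f\in C^2(I)$ satisfy*
$$f(\zeta)=0,\qquad|f'(\zeta)|\ge w,\qquad\int_I|f''|\le\tfrac1{10}|f'(\zeta)|.\tag{3.11}$$

**Proof.** Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1=\chi(0)$. Put $c_0=\|\chi''\|_{L^2}$ and $h=(2c_0\varrho/w)^{2/3}$. If $h>d$, take $E=Z$.

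Otherwise, call $\zeta\in Z$ bad if the conclusion fails for some $f$ with (3.11) and some $v\in V$. Suppose there are bad points $\zeta_1,\dots,\zeta_{2n}$ at mutual distances at least $h$, with functions $f_i$. Let $\chi_l(s)=\chi((s-\zeta_l)/h)$ and
$$\Lambda u=\Big(\int_Iu\chi_l''\Big)_{l=1}^{2n}\in\mathbb R^{2n}.$$
The supports are disjoint, so $|\Lambda u|\le c_0h^{-3/2}\|u\|_{L^2(I)}$ in the Euclidean norm.

Each $f_i$ is strictly monotone, and in the sense of distributions
$$(a+(f_i)_+)''=|f_i'(\zeta_i)|\,\delta_{\zeta_i}+f_i''\mathbf 1_{\{f_i>0\}}.$$
Hence $\Lambda(a+(f_i)_+)/|f_i'(\zeta_i)|$ differs from the $i$-th coordinate vector by at most $1/10$. Every coordinate vector therefore lies within $1/10+c_0h^{-3/2}\varrho/w=3/5$ of $\Lambda V$. But $\dim\Lambda V\le n$, so the squares of these $2n$ distances sum to at least $n$. This is a contradiction.

Consequently, fewer than $2n$ intervals of length $2h$ cover all bad points. ∎

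The following construction is the core of the lower bounds. It produces optimal controls whose kinks have density $P/G$ in logarithmic time and can be moved independently.

**Lemma 3.4.** *Let* (A) *hold and $0<\varepsilon<1/4$. There is $X\ge1$ with the following property. Let $\xi_0\ge X$, and let $P$ be a function on $[\xi_0,\infty)$ with Lipschitz constant at most $2$ and $0\le P(\xi)\le\xi^2$. Let $\xi_0<\xi_1<\dots<\xi_k$ satisfy $\int_{\xi_{j-1}}^{\xi_j}P=G$, and put $\ell_j=\beta\xi_j+P(\xi_j)$ for $1\le j\le k$.*

*Then there are a box $Z\subset\mathbb R^k$ and desired states $y_d^\zeta\in Y_R$, $\zeta\in Z$, with optimal controls $\bar u^\zeta$, such that the following holds for all $n\ge1$, $m\ge0$, $L>0$ and all subspaces $V\subset U$ with $\dim V\le n$. The set of $\zeta$ with*
$$\operatorname{dist}(\bar u^\zeta,V[m])<n^{-3/2}e^{-(1+3\varepsilon)L}\tag{3.12}$$
*is contained in a measurable subset of $Z$ of relative volume at most*
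$$2^{\#\{j:\,\ell_j<L\}}\max_{\#A\le m}\exp\Big(-\frac23\sum_{j\notin A}(L-\ell_j)_+\Big),\tag{3.13}$$
*where $A$ runs over subsets of $\{1,\dots,k\}$.*

**Proof.** In this proof, constants do not depend on $X$, $\xi_0$, $P$, $k$ or on the parameter $\theta$ below. The symbol $o(\cdot)$ refers to $X\to\infty$ and is uniform in all the other quantities.

From $P\le\xi^2$ and $G>4$ we get $\xi_{j+1}-\xi_j\ge\xi_j^{-2}$. In particular, an interval $[l,l+1]$ contains at most $(l+1)^2+1$ of the points. Put
$$s_j=Te^{-\xi_j},\quad d_j=s_je^{-\varepsilon\xi_j},\quad Z_j=[s_j-d_j,s_j+d_j],\quad I_j=[s_j-2d_j,s_j+2d_j],$$
and $Z=\prod_jZ_j$. For large $X$, the $I_j$ are disjoint subintervals of $(0,\min\{1,T\})$, and
$$|\ln(s/s')|\ge(1-\varepsilon)|\xi_i-\xi_j|\qquad(s\in I_j,\ s'\in I_i,\ i\ne j).\tag{3.14}$$

*Step 1: an adjoint state close to a Blaschke product.* Let $\alpha=\frac34+\varepsilon$. For $\theta\in\prod_jI_j$ define
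$$B(z)=\prod_{j=1}^k\frac{z-\theta_j}{z+\theta_j},\qquad F_\theta(z)=\frac{z^\alpha B(z)}{(1+z)^3}.$$
For $\operatorname{Re}z>0$ we have $|B|\le1$, $|zB'|\le\Omega$ and $|z^2B''|\le\Omega^2+2\Omega$, where
$$\Omega=\sum_j\frac{2\theta_j|z|}{|z|^2+\theta_j^2}=\sum_j\frac1{\cosh\ln(|z|/\theta_j)}\le c(1+|\ln|z||)^2.$$
Hence
$$|F_\theta(z)|\le c(1+|z|)^{-2},\qquad|F_\theta''(z)|\le c|z|^{\alpha-2}(1+|z|)^{-3}(1+|\ln|z||)^4.$$

Thus $F_\theta$ is bounded in the Hardy space of the right half-plane. By the Paley–Wiener theorem, $F_\theta(z)=\int_0^\infty e^{-\lambda z}\mu_\theta(\lambda)\,d\lambda$ with a real function $\mu_\theta$ and $\|\mu_\theta\|_{L^2}\le c$. Plancherel's identity on vertical lines gives
$$\int_0^\infty\lambda^{5/2}\mu_\theta^2\,d\lambda=c\int_0^\infty\!\!\int_{\mathbb R}t^{1/2}|F_\theta''(t+i\omega)|^2\,d\omega\,dt\le c.\tag{3.15}$$
The last integral converges at the origin because $\alpha>3/4$. Consequently,
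$$h_\theta(x)=2\int_0^\infty\omega\,\mu_\theta(\omega^2)\cos\omega x\,d\omega$$
satisfies $\|h_\theta\|_{H^2(\mathbb R)}^2\le c\int_0^\infty(1+\lambda^2)\lambda^{1/2}\mu_\theta^2\,d\lambda\le c$, and
$$F_\theta(s)=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-x^2/(4s)}h_\theta(x)\,dx.$$

Put $g_\theta(x)=h_\theta(1-x)$ on $(0,1)$ and $f_\theta=S^*g_\theta$. The functions $\tilde g_\theta$ and $h_\theta$ are uniformly bounded and agree on $[0,1]$. By (2.1),
$$|(f_\theta-F_\theta)^{(i)}(s)|\le c\,e^{-1/(5s)}\qquad(0<s\le1,\ i=0,1,2).\tag{3.16}$$
In particular, $f_\theta(0)=0$.

By dominated convergence on the imaginary axis, $\theta\mapsto\mu_\theta$ is continuous in $L^2$. By (3.15) and Hölder's inequality, the same holds for $\theta\mapsto h_\theta$. Hence $f_\theta(s)$ is continuous in $\theta$ for each $s>0$.

*Step 2: zeros and slopes.* On $I_j$ write $F_\theta(s)=(s-\theta_j)H_j(s)$. The sign of $H_j$ is $(-1)^{j-1}$. The $i$-th factor of $B$ has modulus $e^{-\gamma(\ln(s/\theta_i))}$. For $i\ne j$, compare the value at $\xi_i$ with the integral over the adjacent gap on the side of $\xi_j$. Monotonicity of $\gamma$ and Lipschitz continuity of $P$ give
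$$\sum_{i\ne j}\gamma\big((1-\varepsilon)(\xi_i-\xi_j)\big)\le\frac1G\int_{\xi_0}^\infty\gamma\big((1-\varepsilon)(\xi-\xi_j)\big)P(\xi)\,d\xi\le\frac{P(\xi_j)}{1-\varepsilon}+c.$$
With (3.14), it follows that
$$|H_j(s_j)|\ge c^{-1}s_j^{\alpha-1}e^{-P(\xi_j)/(1-\varepsilon)}.\tag{3.17}$$

The logarithmic derivative of the $i$-th factor is $1/(s\sinh\ln(s/\theta_i))$. By (3.14) and the spacing of the points,
$$|H_j'/H_j|\le c\,\xi_j^4/s_j,\qquad|(H_j'/H_j)'|\le c\,\xi_j^6/s_j^2\qquad\text{on }I_j.$$
Since $d_j/s_j=e^{-\varepsilon\xi_j}$, each of $H_j-H_j(s_j)$, $d_jH_j'$ and $d_j^2H_j''$ is $o(|H_j(s_j)|)$ on $I_j$. By (3.17) and $P\le\xi^2$, the right side of (3.16) is $o(d_j|H_j(s_j)|)$ there. Hence, on $I_j$,
$$\frac{f_\theta(s)}{H_j(s_j)}=s-\theta_j+o(d_j),\qquad\frac{f_\theta'(s)}{H_j(s_j)}=1+o(1),\qquad\frac{d_jf_\theta''(s)}{H_j(s_j)}=o(1).\tag{3.18}$$

Fix $\zeta\in Z$. By (3.18), the continuous function $\theta\mapsto(-1)^{j-1}f_\theta(\zeta_j)$ is positive on the face $\theta_j=s_j-2d_j$ and negative on the opposite face. By the Poincaré–Miranda theorem, these $k$ functions have a common zero $\theta=\theta(\zeta)$.

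*Step 3: the desired states.* Define $y_d^\zeta$ by (2.3) with $g=a+\kappa g_{\theta(\zeta)}$. By Lemma 3.1(b), $|f_\theta(s)|\le c\sqrt s$ on $[0,T]$. Together with Lemma 3.1(a), this shows for a small fixed $\kappa>0$ that
$$\bar u^\zeta=a+\kappa(f_{\theta(\zeta)})_+,\qquad\|y_d^\zeta\|_{H^2}\le R_0+c\kappa<R.$$

*Step 4: the volume estimate.* By (3.17) and (3.18), $\kappa f_{\theta(\zeta)}$ satisfies (3.11) on $I_j$ at the point $\zeta_j$, with $w_j=c^{-1}s_j^{\alpha-1}e^{-P(\xi_j)/(1-\varepsilon)}$. Since $\alpha+\frac12+\frac32\varepsilon=(1+2\varepsilon)\beta$, we have
$$w_jd_j^{3/2}\ge c^{-1}e^{-(1+2\varepsilon)\ell_j}.$$
Apply Lemma 3.3 to $V|_{I_j}$ with $\varrho=n^{-3/2}e^{-(1+3\varepsilon)L}$. For $\ell_j<L$ and large $X$, we obtain sets $E_j\subset Z_j$, independent of $\zeta$, with
$$|E_j|/|Z_j|\le c\,e^{-\frac23\varepsilon\ell_j}e^{-\frac23(L-\ell_j)}\le e^{-\frac23(L-\ell_j)}.$$
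The cut points of an element of $V[m]$ meet at most $m$ of the intervals $I_j$. So (3.12) forces $\zeta_j\in E_j$ for all $j$ with $\ell_j<L$, with at most $m$ exceptions. Summing over the possible sets of exceptions gives (3.13). ∎

**Remark 3.1.** In Step 3 we may replace $g$ by $g-\kappa'$ with an arbitrarily small $\kappa'>0$. By the same estimates, the desired state stays in $Y_R$. The optimal control changes pointwise by at most $\kappa'$, and now $q(0)=a-\kappa'<a$.

## 4. Error estimates

We begin with the lower bounds.

**Proof of Theorem 2.1.** Choose $\varepsilon\in(0,\frac14)$ with $(1+3\varepsilon)/(1-\varepsilon)\le1+\eta$. With a large constant $L_0$, put
$$L=\max\{L_0,\Gamma/(1-\varepsilon)\},\qquad\tau=(L-M)/2,\qquad\xi_0=\sqrt L,$$
and
$$D(\xi)=(L-\beta\xi)_+,\qquad\Delta=\min\{\tau,D/2\},\qquad P=D-\Delta.$$
Then $P$ satisfies the hypotheses of Lemma 3.4. We take as many points $\xi_j\le L/\beta$ as possible. Their number is $k\le L^2$, and $L-\ell_j=\Delta(\xi_j)\in[0,\tau]$.

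The function $\Delta$ is nonincreasing and $\Delta P=\psi(D)\le L^2$. By (3.5),
$$\sum_{j=1}^k\Delta(\xi_j)\ge\frac1G\int_{\xi_0}^\infty\Delta P\,d\xi-\tau\ge\frac{L^3-M^3}{12\beta G}-cL^{5/2}.$$
Omitting $m$ indices lowers this sum by at most $m\tau=3M^2(L-M)/(12\beta G)$. Moreover,
$$L^3-M^3-3M^2(L-M)=\Phi(L,M).$$
Hence (3.13) is at most $\exp\big(-\Phi(L,M)/(18\beta G)+cL^{5/2}\big)$.

For $t\ge\Gamma$ we have $\partial_t\Phi(t,M)=3(t^2-M^2)\ge3(t-\Gamma)^2$. Together with (3.1), this gives
$$\Phi(L,M)\ge18\beta G\ln N+\varepsilon^3L^3.$$
For large $L_0$, the bound (3.13) is therefore less than $1/N$. So there is a $\zeta$ for which (3.12) fails for all of $V_1,\dots,V_N$, and
$$\operatorname{dist}(\bar u^\zeta,\mathcal A)\ge n^{-3/2}e^{-(1+3\varepsilon)L}\ge c\,n^{-3/2}e^{-(1+\eta)\Gamma}.$$
After halving $c$, Remark 3.1 gives the last assertion. ∎

**Proof of Theorem 2.3.** Apply Lemma 3.4 with $\varepsilon=1/5$, $\xi_0=X$ and $P(\xi)=\xi$. Then $\ell_j=\frac94(X^2+\pi^2j)^{1/2}$.

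Let $L\ge L_0$ with a large constant $L_0$, and let $k\ge L^2$. At most $L^2$ indices satisfy $\ell_j<L$, and at least $L^2/250$ satisfy $\ell_j\le L/2$. For $m\le L^2/500$, the bound (3.13) is thus at most
$$2^{L^2}e^{-L^3/1500}\le e^{-L^3/2000}.$$

Put $L_n=L_0+23\sqrt{m_n}+13(\ln(2n^2N_n))^{1/3}$ and
$$\mathcal Y_n=\{y_d\in Y_R:\ \operatorname{dist}(\bar u,\mathcal A_n)\ge n^{-3/2}e^{-8L_n/5}\}.$$
Given $n_*$, take $k\ge\max_{n\le n_*}L_n^2$. For each $n\le n_*$, the parameters with $y_d^\zeta\notin\mathcal Y_n$ lie in a set of relative volume at most $1/(2n^2)$. These volumes sum to less than $1$, so $\bigcap_{n\le n_*}\mathcal Y_n\ne\emptyset$.

The ball $Y_R$ is compact in $Y$, and the sets $\mathcal Y_n$ are closed by Lemma 2.1. Hence all of them have a common point. ∎

For the upper bound, fix $\vartheta$ and the corresponding $\delta$ from Lemma 3.2. We may assume that $q$ is not constant, since otherwise $u_\sigma=\bar u$. Let $\sigma$ be any grid containing the nodes
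$$z_i=T(i/K)^{2r+2},\qquad i=0,\dots,K.\tag{4.1}$$
For $r=1$, these nodes form the graded grid of [12].

Let $i_0$ be a large fixed integer and $K>i_0$. Since $q$ is analytic, $[z_{i_0},T]$ contains finitely many junction points $s_j$. Let $\ell_j$ be their numbers from Lemma 3.2. These depend on $y_d$ and $K$, but not otherwise on $\sigma$.

If $s_j\in\sigma$, put $h_j=0$. Otherwise, let $\omega_j$ be the union of the cell containing $s_j$ and its neighbours, and let $h_j$ be the length of $\omega_j$ in the variable $\xi$. If $s_j\in[z_i,z_{i+1}]$, then $h_j\le(2r+2)\ln\frac{i+2}{i-1}$. For large $i_0$ this gives
$$h_j\le\min\{\delta,\ cK^{-1}e^{\xi_j/4}\}.\tag{4.2}$$

**Lemma 4.1.** *There is $K_0$, independent of $y_d\in Y_R$ and $\sigma$, such that for $K\ge K_0$*
$$\frac\nu2\|\bar u-u_\sigma\|_U^2\le J(u_\sigma)-J(\bar u)\le c\Big(K^{-2r-2}+\sum_jh_j^3e^{-2\ell_j}\Big).$$

**Proof.** The first inequality follows from (2.2). For the second we adapt the comparison function of Casas and Tröltzsch [3], which is also used in [12].

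By (3.3), the oscillation of $q$ on two adjacent cells is less than $b-a$ for large $K$. Call a cell active if $q<a$ or $q>b$ somewhere on it, and put $v=a$ or $v=b$ on the whole cell, respectively.

On an inactive cell, $\bar u=q$. If such a cell lies in $[z_i,z_{i+1}]$ with $i\ge1$, let $\hat q$ be the interpolant of $q$ of degree $r$ at equidistant points, including the endpoints. By (3.3),
$$|q-\hat q|\le c(z_{i+1}-z_i)^{r+1}z_i^{-r-1/2}\le cK^{-r-1}=:e_0.$$

For $r=1$, complete $v$ by setting $v=q$ at the nodes that belong to no active cell. For $r\ge2$, put $v=a$ on the inactive cells in $[0,z_1]$. On the other inactive cells put
$$v=\frac{a+b}2+\frac{b-a}{b-a+2e_0}\Big(\hat q-\frac{a+b}2\Big),$$
so that $|v-q|\le2e_0$ there. In both cases $v\in C\cap U_\sigma^r$ and $(\bar u-q)(v-\bar u)=0$. By (2.2),
$$J(u_\sigma)-J(\bar u)\le J(v)-J(\bar u)\le c\|v-\bar u\|_U^2.$$

The interval $[0,z_{i_0+1}]$ contributes at most $cK^{-2r-2}$ to $\|v-\bar u\|_U^2$. All other cells and their neighbours lie in $[z_{i_0},T]$. On an active cell without an interior junction point, $v=\bar u$, including the endpoints. On an active cell with an interior junction point $s_j$, (3.6) gives
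$$|v-\bar u|\le e_j:=c\,h_je^{\xi_j/2-\ell_j}.$$
For $r=1$, such a cell also adds at most $e_j$ to the interpolation error on an inactive neighbour, which lies in $\omega_j$. Since $|\omega_j|\le ch_je^{-\xi_j}$, summation proves the claim. ∎

**Proof of Theorem 2.2.** Since $C$ is bounded, we may assume that $n$ is large. Choose $\vartheta<1$ with $\vartheta^4\ge1-\eta$, and put
$$K=\lfloor n/4\rfloor,\qquad L=\min\{\vartheta^3\Gamma,\ (r+1)\ln n\}.$$
By Lemma 4.1, it suffices to achieve
$$\sum_jh_j^3e^{-2\ell_j}\le c(1+L)^8n^{-3}e^{-2L}.\tag{4.3}$$
From (3.8) we obtain, for $t\ge1$ and $l\ge0$,
$$\sum_{\ell_j\ge l}e^{-t\ell_j}\le c(1+l)^2e^{-tl}.\tag{4.4}$$
By (4.2) and $\xi_j\le\ell_j$, each term in (4.3) is at most $cn^{-3}e^{-5\ell_j/4}$. Hence the grid (4.1) alone gives (4.3) when $L$ is bounded. From now on let $L\ge L_0$, with a large constant $L_0$.

*Step 1: points of small weight.* Every grid of the family contains (4.1) and the $K$ nodes given by $\xi=3Li/K$, $1\le i\le K$. Then $h_j\le9L/K$ whenever $\xi_j\le2L$. By (4.4), the points with $\ell_j\ge L$ contribute at most
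$$cL^3n^{-3}\sum_{\ell_j\ge L}e^{-2\ell_j}+cn^{-3}\sum_{\ell_j\ge2L}e^{-5\ell_j/4}\le cL^5n^{-3}e^{-2L}.$$

*Step 2: the free nodes.* At most $k_0=\lceil cL^2\rceil$ points satisfy $\ell_j<L$. Insert the $m$ of them with the smallest $\ell_j$ as nodes, or all of them if there are fewer. These points contribute nothing. Let $\mathcal R$ be the index set of the points with $\ell_j<L$ that are left over.

If $M\ge\vartheta\Gamma$, then $L\le\vartheta^2M$. For large $L_0$, (3.8) and (3.1) give
$$\#\{j:\ell_j<L\}\le\frac{L^2}{2\beta G\vartheta^4}\le m.$$
Then $\mathcal R$ is empty for every $y_d$, and one grid suffices. So assume $M<\vartheta\Gamma$. By (3.1),
$$18\beta G\ln N\ge(1-\vartheta)^3L^3.\tag{4.5}$$

If $\mathcal R\ne\emptyset$, put $\tau=\max_{j\in\mathcal R}(L-\ell_j)\le L$ and $t=(L-2\tau)_+$. Each of the $m$ inserted points contributes $\tau$ to the left side of (3.7), and $\tau\ge(L-t)/2$. Hence
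$$\sum_{j\in\mathcal R}(L-\ell_j)\le\frac{L^3-t^3-3\vartheta^2M^2(L-t)}{12\beta G\vartheta^2}+cL^2.$$
On $0\le t\le L$, the numerator is largest at $t=\min\{L,\vartheta M\}$, where it equals $\Phi(L,\vartheta M)$. Since $L\le\vartheta\Gamma$, this is at most $\vartheta^3\Phi(\Gamma,M)$. The integers $k_j=\lceil\frac23(L-\ell_j)\rceil$ therefore satisfy
$$\sum_{j\in\mathcal R}k_j\le\vartheta\ln N+c_1L^2,\tag{4.6}$$
with $c_1$ independent of $y_d$.

*Step 3: the family of grids.* Consider all lists of at most $k_0$ integer pairs $(k,i)$ with $1\le k\le L$ and $0\le i<Le^k$, in which the sum of the first components obeys the bound in (4.6). The number of lists is at most
$$(k_0+1)(2L^2)^{k_0}N^\vartheta e^{c_1L^2}\le N^\vartheta e^{cL^2\ln L}\le N,$$
by (4.5) and the choice of $L_0$.

Each list defines a grid as follows. For each pair $(k,i)$, add to the nodes of Step 1 a set of $\lfloor K/k_0\rfloor$ nodes that subdivide
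$$(i-1)e^{-k}\le\xi\le(i+2)e^{-k}$$
equidistantly in $\xi$. Nodes with $\xi<0$ are omitted. The grid has at most $3K+1\le n$ nodes. Also, $\lfloor K/k_0\rfloor\ge7$ for large $n$, since $L\le(r+1)\ln n$. The family does not depend on $y_d$.

Given $y_d$, select the list of pairs $(k_j,\lfloor e^{k_j}\xi_j\rfloor)$, $j\in\mathcal R$. Then $\xi_j$ lies in the middle third of its interval, so $h_j\le cL^2e^{-k_j}/n$. Consequently,
$$\sum_{j\in\mathcal R}h_j^3e^{-2\ell_j}\le c\,k_0L^6n^{-3}e^{-2L}.$$
This proves (4.3). ∎

**Remark 4.1.** The case of bounded $L$ shows that (1.1) holds on the graded grid of [12] uniformly on $Y_R$, without a condition on $\bar p(T,1)$.

## 5. Examples

We close with two consequences of the theorems, both under Assumption (A). They are asymptotic and make no prediction for moderate $n$.

**Example 5.1 (the exact worst-case order).** Let $m_n/\ln^2n\to m^*$ and $\ln N_n/\ln^3n\to N^*$ with finite limits. By homogeneity, $\Gamma(m_n,N_n)/\ln n\to\Gamma^*$, where
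$$\Phi\big(\Gamma^*,\tfrac\pi2\sqrt{5m^*}\big)=\tfrac{45\pi^2}4N^*,\qquad\Gamma^*\ge\tfrac\pi2\sqrt{5m^*}.$$
Apply Theorem 2.1, and Theorem 2.2 with $r\ge\Gamma^*+\frac12$ and $\lfloor n/(r+1)\rfloor$ nodes. This gives
$$\inf_{\mathcal A\text{ of type }(n,m_n,N_n)}\ \sup_{y_d\in Y_R}\operatorname{dist}(\bar u,\mathcal A)=n^{-3/2-\Gamma^*+o(1)}.$$
For $m_n=0$, the left side is the nonlinear Kolmogorov width of the set of optimal controls.

For piecewise linear controls, the best worst-case order is $\min\{2,\frac32+\Gamma^*\}$. To see that $2$ cannot be exceeded, use (2.3) with $g=a+\kappa(2+\varphi_1)$ and small $\kappa>0$. Then $y_d\in Y_R$ and $\bar u''\ge c>0$. The squared error on a cell of length $h$ is at least $ch^5$, so the total error is at least $c(n+m_n)^{-2}$.

Thus the error $n^{-2+o(1)}$ is attainable exactly when $\Gamma^*\ge\frac12$. For $N^*=0$ this means $m^*\ge1/(5\pi^2)$. For $m^*=0$ it means $N^*\ge1/(90\pi^2)$.

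**Example 5.2 (tuning the graded grid).** For each $n\ge2$, admit all grids
$$t_i=T-T(1-i/K)^{e},\qquad K<n,$$
in the original time variable. The exponent $e$ may be taken from any prescribed list that contains $4$ and whose length grows polynomially in $n$. In addition, allow $\lceil\ln n\rceil$ free nodes, and take $r=1$.

By Theorem 2.3 and Remark 4.1, there is one $y_d\in Y_R$ for which the smallest error among all these discretizations is $n^{-3/2+o(1)}$ as $n\to\infty$. For this desired state, favourable node positions of the kind observed in [12, Example 5.3] do not improve the order along any subsequence.

This optimal control has infinitely many junction points. Otherwise all of them could be inserted as nodes for large $n$, and Lemma 4.1 would give the order $2$. By analyticity they accumulate at $t=T$, so $-\bar p(T,1)/\nu\in\{a,b\}$. The case excluded in [12, Theorem 2.2] is therefore harmless for the order $3/2$. It is, however, the only case in which a fixed desired state in $H^2(0,1)$ can require an unbounded number of free nodes to reach the order $2$.
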